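# The minimax risk of linear extremile regression: how many levels must be linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear extremile regression assumes that conditional extremiles are linear in the covariates. Existing $\sqrt n$-consistent estimators assume more, namely that all conditional quantiles are linear or that the conditional distribution can be estimated nonparametrically at a fast rate. We determine what linearity of the extremiles delivers by itself. Let the response be bounded and let the extremiles be linear on an arbitrary set $T$ of upper-tail levels. For every design of $n$ distinct points with rank $p$ and an intercept, the minimax mean squared error at a level $\tau\in T$, $\tau>1/2$, is of exact order $p/n+\epsilon(T)^4$. Here $\epsilon(T)$ is an explicit index from Müntz approximation, and the constants depend only on $\tau$. One estimator attains this order without knowing $T$. For levels in both tails, $\sqrt n$-consistent estimation is possible if $\sum_{t\in T}t(1-t)=\infty$, and no uniformly consistent estimator exists otherwise. The parametric rate requires of order $(n/p)^{1/4}$ linear levels, and that many suffice when they are well placed. No amount of unlabeled data changes these rates.

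## 1. Introduction

Tail risk is commonly summarized by quantiles or expectiles. The extremiles of Daouia et al. (2019) are a third choice. For $t\in(0,1)$ put $r_t=\log(1/2)/\log\max(t,1-t)$. The level-$t$ extremile of a distribution function $F$ is

$$
\xi_t(F)=\int_0^1F^{-1}(u)\,dH_t(u),\qquad 
H_t(u)=\begin{cases}1-(1-u)^{r_t},&t\le 1/2,\\ u^{r_t},&t\ge 1/2.\end{cases}\tag{1.1}
$$

Thus $\xi_{1/2}$ is the mean. If $t>1/2$ and $r_t$ is an integer, $\xi_t$ is the expected maximum of $r_t$ independent draws.

Daouia et al. (2022) studied conditional extremiles nonparametrically. To handle many covariates, Jiang et al. (2025) proposed the linear model

$$
\xi_t\{F(\cdot\mid x)\}=x^\top\beta_t.\tag{1.2}
$$

They obtain $\sqrt n$-consistent supervised and semi-supervised estimators by passing from (1.2) to a model in which every conditional quantile is linear. Its coefficients are expanded in a finite basis, as in Frumento and Bottai (2016).

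A second approach keeps (1.2) at a single level and corrects a nonparametric estimate of $F(\cdot\mid x)$ (Chetverikov et al., 2022; see also Escanciano and Gazzei, 2026, and, for expected shortfall, Li et al., 2026). It requires smoothness or a convergence rate for that estimate.

Both approaches add assumptions to (1.2), whereas least squares needs none at $t=1/2$. Other extremiles are not elicitable (Ziegel, 2016), which rules out direct M-estimation. That fact does not tell us what other estimators can achieve. Nor does it cover the usual situation in which (1.2) is postulated on a grid of levels.

We assume (1.2) for $t$ in a set $T$, with no smoothness or density conditions. Fix a target level $\tau\in(1/2,1)$ and write $r=r_\tau>1$. Lower-tail targets follow by reflection. For $T\subset[1/2,1)$ define

$$
\lambda_t=\frac{2r_t}{r},\qquad D(\omega)=\sum_{t\in T}\frac{2\lambda_t}{\lambda_t^2+\omega^2},\qquad 
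\epsilon(T)=\sup_{\omega\ge1}\frac{e^{-D(\omega)}}{\omega},\tag{1.3}
$$

with $e^{-\infty}=0$. The paper makes three contributions.

(i) For every design and every such $T$ containing $\tau$, the minimax risk is of order $p/n+\epsilon(T)^4$. There are no logarithmic losses and no conditions on leverages or eigenvalues.

(ii) For arbitrary $T\subset(0,1)$, we prove a dichotomy governed by $\sum_{t\in T}t(1-t)$. We also find how many linear levels the parametric rate requires, and where to place them.

(iii) Under random design, the order of the risk is the same for every amount of unlabeled data. For covariates in a fixed polytope, quantile regression followed by least squares is rate optimal for every $T\subset(0,1)$.

Up to constants, $\epsilon(T)$ is the index in the Müntz–Jackson theorem of Newman (1974). That theorem concerns Lipschitz functions and hence the Wasserstein distance $W_1$. We need a localized version for $W_2$. For integer moments, related transport bounds appear in Kong and Valiant (2017) and Rigollet and Weed (2019). Our estimator uses ideas from the pairwise tests of Birgé (2006), the selection rule of Lepski (1990) and the corrected responses of Chetverikov et al. (2022). The mixing argument in our lower bound is of the type used by Robins and Ritov (1997).

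Section 2 gives the model, the estimator and the main theorems. Section 3 treats semi-supervised learning, Section 4 evaluates the risk for three families of levels, and Section 5 concludes. Proofs are in the Appendix.

## 2. Linear extremile regression on a set of levels and its estimation method

Throughout, distributions are supported on $[0,1]$. Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $\tau$.

### 2.1. The definition of the model

Let $x_1,\dots,x_n\in\mathbb R^p$ be fixed and let $\mathbb L\subset\mathbb R^n$ be the column space of the design. For $T\subset(0,1)$, let $\mathcal M(T)$ be the set of tuples $(F_1,\dots,F_n)$ for which there are vectors $\beta_t$ with

$$
\xi_t(F_i)=x_i^\top\beta_t,\qquad 1\le i\le n,\quad t\in T.\tag{2.1}
$$

We measure how closely the levels in $T$ determine a distribution by

$$
\begin{aligned}
d(F,G)&=\Big[\int_0^1\{F(y)^{r/2}-G(y)^{r/2}\}^2dy\Big]^{1/2},\\
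\delta(T)&=\sup\{d(F,G):\xi_t(F)=\xi_t(G)\text{ for all }t\in T\}.
\end{aligned}\tag{2.2}
$$

**Proposition 2.1.**

(i) If $T\subset[1/2,1)$, then $\delta(T)\asymp\epsilon(T)$.

(ii) For any $T\subset(0,1)$, $\delta(T)=0$ if and only if $\sum_{t\in T}t(1-t)=\infty$.

(iii) If $T\subset(0,1)$ has $K$ elements, then $\delta(T)\ge1/(K+1)$.

### 2.2. Estimation method

Let $\rho_u(z)=z\{u-I(z<0)\}$ be the check function. For measurable $q:(0,1)\to[0,1]$ define

$$
S(q,Y)=Y+r(r-1)\int_0^1\rho_u\{Y-q(u)\}\,u^{r-2}du,\tag{2.3}
$$

and write $S(G,Y)$ when $q=G^{-1}$. The integral is a weighted quantile score (Gneiting and Ranjan, 2011). For $Y\sim F$, the mean of $S(G,Y)$ exceeds $\xi_\tau(F)$ by an amount of order $d(F,G)^2$. We therefore need preliminary estimates $\hat F_i$ for which $\sum_i d(\hat F_i,F_i)^4$ is small.

Fix a probability density $\kappa(x)=\int e^{\mathrm ix\zeta}\varphi(\zeta)\,d\zeta$ with $\varphi\in C_c^\infty(-1,1)$. For example, normalize the squared Fourier transform of a smooth even bump supported in $(-1/2,1/2)$. For $h>0$ put

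$$
w_j^h(G)=\int_0^1\kappa\{G(y)^{r/2}/h-j\}\,dy,\qquad 1\le j\le J_h=\lceil2/h\rceil.\tag{2.4}
$$

The constants $C_1$ and $C_3\ge C_2\ge1$ below are fixed in the Appendix.

*Step 1 (candidates).* Let $\mathcal C_h$ be the set of tuples $G=(G_1,\dots,G_n)$ such that, for every $j\le J_h$, the vector $(w_j^h(G_i))_{i\le n}$ is within sup-norm distance $C_1j^{-4}$ of $\mathbb L$. Let $\mathcal N_h$ be a smallest $C_2h$-net of $\mathcal C_h$ for the metric $\max_i d(G_i,G_i')$.

*Step 2 (tests).* Independently of everything else, draw $A_i$ uniformly from $\{1,2\}$ and $\eta_i$ uniformly from $\{0,1\}$. Fix $a\in\{1,2\}$ and put $\chi_i=\eta_iI(A_i\ne a)$. For $G,G'\in\mathcal N_h$ let $\mathcal I(G,G')=\{i:d(G_i,G_i')>C_3h\}$. Say that $G'$ *beats* $G$ if

$$
\sum_{i\in\mathcal I(G,G')}\chi_i\{S(G_i',Y_i)-S(G_i,Y_i)\}\le0.\tag{2.5}
$$

Let $\hat G^h$ minimize $m_h(G)=\max\{|\mathcal I(G,G')|:G'\text{ beats }G\}$ over $\mathcal N_h$.

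*Step 3 (a scale for each observation).* Put $h_k=2^{-k}$ and $k_n=\lceil\frac14\log_2n\rceil$. For each $i$, take the largest $k\in\{0,\dots,k_n\}$ such that

$$
d(\hat G_i^{h_l},\hat G_i^{h_{l-1}})\le6C_3h_l\quad\text{for all }1\le l\le k.
$$

Set $\hat F_i^{(a)}=\hat G_i^{h_k}$.

*Step 4 (least squares).* After carrying out Steps 2 and 3 for both values of $a$, let

$$
Z_i=2\eta_iS(\hat F_i^{(A_i)},Y_i),\qquad 
\hat\beta_\tau\in\arg\min_\beta\sum_{i=1}^n(Z_i-x_i^\top\beta)^2.\tag{2.6}
$$

The procedure does not involve $T$. It also ignores $Y_i$ when $\eta_i=0$, a property used in Section 3.

### 2.3. Minimax properties

We use two conditions.

**C1:** The responses $Y_i\sim F_i$ are independent and take values in $[0,1]$.

**C2:** The points $x_i$ are distinct, have first coordinate 1 and span $\mathbb R^p$.

**Remark 2.1.** Any $p\le n$ is allowed. Distinctness only serves to interpret $F_i$ as $F(\cdot\mid x_i)$. The upper bound below also holds with repeated points and with rank less than $p$.

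For $\tau\in T$, define the minimax risk over all, possibly randomized, estimators by

$$
R(T)=\inf_{\tilde\beta}\ \sup_{\mathcal M(T)}\ E\,\frac1n\sum_{i=1}^n\{x_i^\top(\tilde\beta-\beta_\tau)\}^2 .
$$

**Theorem 2.1.** Under C1 and C2, for every $T\subset[1/2,1)$ containing $\tau$,

$$
c\Big\{\frac pn+\epsilon(T)^4\Big\}\le R(T)\le C\Big\{\frac pn+\epsilon(T)^4\Big\}.
$$

The estimator (2.6) attains the upper bound for all such $T$ simultaneously.

Thus the levels determine each conditional distribution only to accuracy $\epsilon(T)$, but their contribution to the root mean squared error is $\epsilon(T)^2$. The next theorem allows levels in both tails.

**Theorem 2.2.** Under C1 and C2, for every $T\subset(0,1)$ containing $\tau$,

$$
R(T)\ge c\{p/n+\delta(T)^4\}.\tag{2.7}
$$

Moreover:

(i) If $\sum_{t\in T}t(1-t)=\infty$, then (2.1) forces all conditional quantiles to be linear, and $R(T)\asymp p/n$.

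(ii) If $\sum_{t\in T}t(1-t)<\infty$, then $R(T)\ge c\,\delta(T)^4>0$ for every sample size and every design.

**Remark 2.2.** Case (i) justifies the passage from linear extremiles to linear quantiles in Jiang et al. (2025), for instance when $T$ contains an interval. Case (ii) includes every finite grid and the infinite sequence $0.9,0.99,0.999,\dots$. For these sets, (1.2) alone admits no uniformly consistent estimator.

## 3. Semi-supervised learning

### 3.1. Data representation

We now observe $n$ independent copies of $(X,Y)$ and $N$ further independent copies of $X\sim P_X$. The case $N=\infty$ means that $P_X$ is known. The risk of a predictor $\tilde\xi$, which need not be linear, is

$$
E\int\{\tilde\xi(x)-x^\top\beta_\tau\}^2\,dP_X(x).\tag{3.1}
$$

### 3.2. Estimation method

Our first predictor uses a leave-one-out device in the spirit of Forster and Warmuth (2002). To predict at $x$, add $x$ to the labeled design and put the $n+1$ points in uniformly random order. Run Steps 1–4 with $\eta=0$ at the added point, and let $\hat\xi(x)$ be the fitted value there.

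Our second predictor is easy to compute. Suppose that $X$ lies in a known polytope $\mathcal X$ with vertices $z_1,\dots,z_m$. Choose measurable probability vectors $\pi(x)\in\mathbb R^m$ with $\sum_l\pi_l(x)z_l=x$. With $n_1=\lfloor n/2\rfloor$, solve the parametric linear program

$$
\hat\gamma(u)\in\arg\min_{\gamma\in[0,1]^m}\sum_{i=1}^{n_1}\rho_u\{Y_i-\pi(X_i)^\top\gamma\},\qquad 0<u<1.\tag{3.2}
$$

Let $\check\beta_\tau$ be the least squares coefficient of $S(\pi(X_i)^\top\hat\gamma,Y_i)$ on $X_i$ over $n_1<i\le n$. Let $\check\xi(x)$ be $x^\top\check\beta_\tau$ truncated to $[0,1]$.

### 3.3. Minimax properties

**C3:** $Y\in[0,1]$, the first coordinate of $X$ is 1, and $2\le p\le n$. On a set of $P_X$-probability one, (1.2) holds for all $t\in T$.

**C4:** $P_X$ is a fixed atomless distribution on $\mathcal X$, the matrix $\Sigma=E(XX^\top)$ is nonsingular, and (1.2) holds for all $x\in\mathcal X$ and $t\in T$.

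**Theorem 3.1.** Let $\tau\in T\subset[1/2,1)$. For every $0\le N\le\infty$, the minimax value of (3.1) over all distributions satisfying C3 is of order $p/n+\epsilon(T)^4$. The predictor $\hat\xi$ attains this order.

**Theorem 3.2.** Let $\tau\in T\subset(0,1)$. For every $0\le N\le\infty$, the minimax value of (3.1) over all conditional distributions satisfying C3 and C4 is of order $n^{-1}+\delta(T)^4$. The predictor $\check\xi$ attains this order. Here the constants depend only on $\tau$, $\mathcal X$ and $P_X$.

### 3.4. Comparison of supervised and semi-supervised rates

Neither predictor uses the unlabeled sample, and both lower bounds hold when $P_X$ is known. Unlabeled data therefore cannot compensate for having too few linear levels. This is compatible with the variance reduction found by Jiang et al. (2025), which concerns the projection parameter of a misspecified working model.

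## 4. Examples

In each example $K\ge2$, and $\tau$ is added to $T$ if it is not already present.

### 4.1. Example 1: expected maxima

Take the levels $0.5^{1/k}$, $k=1,\dots,K$, which give the expected maxima of $1,\dots,K$ draws. With $a=r\omega/2$,

$$
D(\omega)\ge\sum_{k\le K}\frac{k}{k^2+a^2}\ge\sum_{a\le k\le K}\Big(\frac1k-\frac{a^2}{k^3}\Big)\ge\log\frac Ka-C .
$$

Hence $\epsilon(T)\le C/K$. Together with Proposition 2.1(iii) and (2.7), this gives

$$
R(T)\asymp p/n+K^{-4}.
$$

The lower bound holds for any $K$ levels in $(0,1)$, so this placement is rate optimal. The smallest number of linear levels that gives risk $O(p/n)$ is therefore of order $(n/p)^{1/4}$.

### 4.2. Example 2: equally spaced levels

Take the levels $1-k/(2K)$, $k=1,\dots,K$, for which $\lambda_t\asymp K/k$. For $1\le\omega\le K$,

$$
D(\omega)\asymp\sum_{k\le K}\min\Big(\frac kK,\frac K{k\omega^2}\Big)\asymp\frac{K\log(1+\omega)}{\omega^2}.
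$$

At $\omega_0=(K\log K)^{1/2}$ we have $D(\omega_0)\asymp1$, and $D(\omega)\ge c\,\omega_0/\omega$ for $1\le\omega\le\omega_0$. Hence $\epsilon(T)\asymp1/\omega_0$ and

$$
R(T)\asymp p/n+(K\log K)^{-2}.
$$

This grid needs nearly the square of the optimal number of levels.

### 4.3. Example 3: levels in a fixed range

Take any $K$ distinct levels in $[0.5,0.95]$. Then $D(\omega)\asymp K/\omega^2$, so $\epsilon(T)\asymp K^{-1/2}$. Whatever their spacing,

$$
R(T)\asymp p/n+K^{-2}.
$$

## 5. Conclusion

The minimax risk of linear extremile regression is the least squares risk $p/n$ plus a term that depends only on which levels are linear. That term vanishes exactly under the Müntz condition, and neither labeled nor unlabeled data reduce it.

Our results assume a bounded response and a fixed target level. The closed form (1.3) covers levels in one tail; for two tails, the sharp rate is expressed through $\delta(T)$ and proved under C4. The estimator of Section 2 requires an exhaustive search, and we do not know whether a polynomial-time method is optimal for every design.

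## Appendix A. Proof of Theorems

Let $\mu_F$ be the law of $F(V)^{r/2}$, where $V$ is uniform on $[0,1]$. Its quantile function equals $F^{r/2}$ almost everywhere, and every probability measure on $[0,1]$ is of the form $\mu_F$. Since $\xi_t(F)=1-\int_0^1H_t\{F(y)\}\,dy$,

$$
d(F,G)=W_2(\mu_F,\mu_G),\qquad \xi_t(F)=1-\int v^{\lambda_t}\,d\mu_F(v)\quad(t\ge1/2).\tag{A.1}
$$

When $T\subset[1/2,1)$, we write $\epsilon=\epsilon(T)$ and $\Lambda=\{\lambda_t:t\in T\}\subset[2/r,\infty)$.

**Lemma A.1.** We have $0\le S\le1+r$. For $Y\sim F$, put $B(F,G)=ES(G,Y)-\xi_\tau(F)$. Then

$$
B(F,G)\asymp d(F,G)^2,\qquad E\{S(G,Y)-S(F,Y)\}^2\le C\,d(F,G)^2 .
$$

Also, $ES(q,Y)\ge\xi_\tau(F)$ for every $q$.

*Proof.* The bounds on $S$ follow from $0\le\rho_u\le1$ on $[-1,1]$. Insert

$$
\rho_u(Y-\theta)=\int_0^1\{uI(\theta\le y<Y)+(1-u)I(Y\le y<\theta)\}\,dy
$$

in (2.3), and use that $G^{-1}(u)\le y$ if and only if $u\le G(y)$. Integration over $u$ gives

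$$
S(G,Y)=\int_0^1\big[1-G^r-rG^{r-1}\{I(Y\le y)-G\}\big]\,dy .
$$

Hence $B(F,G)=\int b(F,G)\,dy$, where $b(x,z)=x^r-z^r-rz^{r-1}(x-z)$. For $x,z\in[0,1]$,

$$
b(x,z)\asymp(x^{r/2}-z^{r/2})^2,\qquad x(x^{r-1}-z^{r-1})^2\le C(x^{r/2}-z^{r/2})^2 .
$$

Indeed, by homogeneity and $2r-1\ge r$, it suffices to take $\max(x,z)=1$. On that compact set both ratios extend continuously to $(1,1)$, and the first is positive everywhere.

The first relation gives $B\asymp d^2$. By Jensen's inequality, the variance of $S(G,Y)-S(F,Y)$ is at most $r^2\int(G^{r-1}-F^{r-1})^2F\,dy\le Cd^2$. Its squared mean is $B^2\le Cd^2$. Finally, $F^{-1}(u)$ minimizes $E\rho_u(Y-\theta)$ for each $u$, which gives the last claim. ∎

**Lemma A.2.** Let $T\subset[1/2,1)$, $h>0$ and $h\ge6\epsilon$. For each $j\ge1$ there is $\tilde\kappa_j$ in the uniform closure of $\mathrm{span}\{1,v^\lambda:\lambda\in\Lambda\}$ with

$$
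\sup_{0\le v\le1}|\kappa(v/h-j)-\tilde\kappa_j(v)|\le C_1j^{-4},
$$

where $C_1$ depends only on $\kappa$. Consequently $\mathcal M(T)\subset\mathcal C_h$.

*Proof.* We first approximate monomials, as in classical proofs of Müntz's theorem. Let $k\ge1$ be an integer and let $\Lambda'\subset\Lambda$ be finite. The distance in $L_2(0,\infty)$ from $e^{-ks}$ to $\mathrm{span}\{e^{-\lambda s}:\lambda\in\Lambda'\}$ is $(2k)^{-1/2}P_k$, where

$$
P_k=\prod_{\lambda\in\Lambda'}\frac{|k-\lambda|}{k+\lambda}
$$

(Borwein and Erdélyi, 1995, Section 4.2). Let $\psi$ be the residual of the best approximation. The function $s\mapsto2k\int_0^\infty e^{-ks'}\psi(s+s')\,ds'$ has the form $e^{-ks}-\sum c_\lambda e^{-\lambda s}$. By the Cauchy–Schwarz inequality, it is bounded in absolute value by $P_k$.

With $x=2k\lambda/(k^2+\lambda^2)$, each factor of $P_k$ equals $\{(1-x)/(1+x)\}^{1/2}\le e^{-x}$. Thus $\inf_{\Lambda'}P_k\le e^{-kD(k)}\le(k\epsilon)^k$. Put $v=e^{-s}$. Since $\epsilon<h/(2e)$, there is $g_k\in\mathrm{span}\{v^\lambda:\lambda\in\Lambda\}$ with

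$$
\sup_{0\le v\le1}|v^k-g_k(v)|\le\{kh/(2e)\}^k\le2^{-k}k!\,h^k .
$$

Four integrations by parts in $\kappa^{(k)}(x)=\int e^{\mathrm ix\zeta}(\mathrm i\zeta)^k\varphi(\zeta)\,d\zeta$ give $|\kappa^{(k)}(-j)|\le C_0(1+k)^4j^{-4}$. The function $\kappa$ is entire, so

$$
\kappa(v/h-j)=\sum_{k\ge0}\frac{\kappa^{(k)}(-j)}{k!\,h^k}v^k .
$$

Define $\tilde\kappa_j$ by replacing $v^k$ with $g_k$ for $k\ge1$. The new series converges uniformly, and the total change is at most

$$
C_0j^{-4}\sum_{k\ge1}(1+k)^42^{-k}=:C_1j^{-4}.
$$

For a tuple in $\mathcal M(T)$, (A.1) and the presence of the intercept give $(\int\tilde\kappa_j\,d\mu_{F_i})_{i\le n}\in\mathbb L$. This proves the inclusion. ∎

**Lemma A.3.** For all $F,G$ and $h>0$,

$$
d(F,G)\le Ch+h\Big\{\sum_{j\le J_h}j^2|w_j^h(F)-w_j^h(G)|\Big\}^{1/2}.\tag{A.2}
$$

For a suitable $C_2$ and all $h\le1$, $\log|\mathcal N_h|\le Cp\,h^{-1}\log(e/h)$.

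*Proof.* Poisson summation gives $\sum_{j\in\mathbb Z}\kappa(x-j)=1$. Move a point $v\in[0,1]$ to $jh$ with probability $\kappa(v/h-j)$, but send it to 0 instead when $j\le0$ or $j>J_h$. The redirection does not increase the distance moved. The mean squared displacement is therefore at most

$$
h^2\sup_x\sum_j(x-j)^2\kappa(x-j)\le Ch^2 .
$$

The image $\mu_F^h$ of $\mu_F$ has mass $w_j^h(F)$ at $jh$ and its remaining mass at 0. Couple $\mu_F^h$ and $\mu_G^h$ by leaving their common mass in place. Since $(x-z)^2\le x^2+z^2$ for $x,z\ge0$, the cost is at most $\sum_j(jh)^2|w_j^h(F)-w_j^h(G)|$. The triangle inequality gives (A.2).

For each $j\le J_h$, the ball of radius $1+C_1$ in $(\mathbb L,\|\cdot\|_\infty)$ has a $j^{-4}$-net of size at most $\{1+2(1+C_1)j^4\}^p$. Since $0\le w_j^h\le1$, for each $G\in\mathcal C_h$ the vector $(w_j^h(G_i))_i$ is within $(1+C_1)j^{-4}$ of a net point. Group the tuples according to their lists of net points.

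By (A.2) and $\sum j^{-2}<\infty$, two tuples in the same group are within $C_2h$ in every coordinate, for a constant $C_2\ge1$. The logarithm of the number of groups is at most $Cp\sum_{j\le J_h}\log(ej)$, which proves the bound. ∎

**Proof of Proposition 2.1.**

**Part (i), upper bound.** If $F$ and $G$ have the same extremiles on $T$, Lemma A.2 gives $|w_j^h(F)-w_j^h(G)|\le2C_1j^{-4}$ for all $h>6\epsilon$. Then $d(F,G)\le Ch$ by (A.2). Let $h\downarrow6\epsilon$.

**Part (i), lower bound.** This is essentially the lower half of Newman's theorem; we include a proof for the index (1.3). Assume $\epsilon>0$, so that $\sum_\Lambda1/\lambda<\infty$. The supremum in (1.3) is attained at some $\omega_*\ge1$. The right derivative there is nonpositive, which means

$$
\sum_\Lambda\frac{4\lambda}{(\lambda^2+\omega_*^2)^2}\le\omega_*^{-2}.\tag{A.3}
$$

For real $\omega$, the bound $\lambda\ge2/r$ gives $\lambda^2+\omega_*^2\le(\lambda^2+\omega^2)(1+r|\omega-\omega_*|/2)^2$. With (A.3), this yields

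$$
|D(\omega)-D(\omega_*)|=\sum_\Lambda\frac{2\lambda|\omega^2-\omega_*^2|}{(\lambda^2+\omega^2)(\lambda^2+\omega_*^2)}\le C(1+|\omega-\omega_*|)^4.\tag{A.4}
$$

The Blaschke product $\mathcal B(z)=\prod_\Lambda(\lambda-z)/(\lambda+z)$ is analytic and bounded by 1 on $\mathrm{Re}\,z\ge0$. It satisfies $\frac d{d\omega}\mathcal B(\mathrm i\omega)=-\mathrm iD(\omega)\mathcal B(\mathrm i\omega)$. By the Paley–Wiener theorem,

$$
\Phi(z):=\frac{\mathcal B(z)}{(z+1-\mathrm i\omega_*)^5}=\int_0^\infty e^{-zs}f(s)\,ds
$$

for some $f\in L_2(0,\infty)$. By (A.4), both $e^{\mathrm i\omega D(\omega_*)}\Phi(\mathrm i\omega)$ and its derivative in $\omega$ are bounded by $C(1+|\omega-\omega_*|)^{-1}$. Plancherel's theorem gives

$$
\int_0^\infty[1+\{s-D(\omega_*)\}^2]\,|f(s)|^2ds\le C,
$$

and so $\|f\|_1\le C$.

Put $x_\lambda=2\lambda/(\lambda^2+1+\omega_*^2)\le2^{-1/2}$. Using (A.3) once more,

$$
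-\log|\mathcal B(1+\mathrm i\omega_*)|=\sum_\Lambda\operatorname{artanh}x_\lambda\le\sum_\Lambda(x_\lambda+x_\lambda^3)\le D(\omega_*)+2 .
$$

Push $f(s)\,ds$ forward under $v=e^{-s}$, and add an atom at 0 to make the total mass zero. The resulting complex measure has total variation at most $C$. It annihilates 1 and every $v^\lambda$, and it integrates $v^{1+\mathrm i\omega_*}$ to $\mathcal B(1+\mathrm i\omega_*)/32$.

Its real or its imaginary part can therefore be written as $a(\mu_F-\mu_G)$, where $0<a\le C$, the extremiles of $F$ and $G$ agree on $T$, and

$$
\Big|\int v^{1+\mathrm i\omega_*}\,d(\mu_F-\mu_G)\Big|\ge c\,e^{-D(\omega_*)} .
$$

The integrand is $\sqrt2\,\omega_*$-Lipschitz on $[0,1]$. Hence $d(F,G)\ge W_1(\mu_F,\mu_G)\ge c\,\epsilon$.

**Part (ii).** Note that $t(1-t)\asymp1/r_t$. If the series diverges, it diverges on one tail. Part (i), applied after reflection if necessary, shows that the extremiles on that tail determine the distribution. So $\delta(T)=0$.

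Suppose that the series converges. Let

$$
M_+=\mathrm{span}\{1,u^{r_t}:t\in T,\ t\ge1/2\},\qquad M_-=\mathrm{span}\{1,(1-u)^{r_t}:t\in T,\ t<1/2\}.
$$

Write $\|\cdot\|$ for the sup norm on $[0,1]$. We use the bounded Bernstein inequality (Borwein and Erdélyi, 1995, 1996): if the nonzero exponents are at least 1 and have summable reciprocals, there is $C_T<\infty$ such that $\sup_{[0,2/3]}|g'|\le C_T\|g\|$ for all $g\in M_+$.

Requiring $g$ to vanish on a fine finite grid thus defines a subspace $M_+'\subset M_+$ of finite codimension on which $\sup_{[0,2/3]}|g|\le\|g\|/4$. Define $M_-'$ in the same way using $[1/3,1]$.

Let $g=g_++g_-$ with $g_\pm\in M_\pm'$, and put $a=\max(\|g_+\|,\|g_-\|)$. Evaluating $g$ where the larger summand attains its norm gives $\|g\|\ge3a/4$. On $[1/3,2/3]$ we have $|g|\le a/2\le\frac23\|g\|$. The closure of $M_+'+M_-'$ therefore contains no nonzero function supported in $[1/3,2/3]$, and so has infinite codimension in $C[0,1]$.

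It follows that $M_++M_-$ is not dense, and some nonzero signed measure annihilates it. The normalized positive and negative parts of this measure are the laws of $F(V)$ and $G(V)$ for distinct $F,G$. Their extremiles agree on $T$, so $\delta(T)>0$.

**Part (iii).** Some nonzero signed measure on the $K+2$ points $j/(K+1)$, $0\le j\le K+1$, annihilates 1 and the $K$ functions $H_t(v^{2/r})$. Write its normalized positive and negative parts as $\mu_F$ and $\mu_G$. Their supports are at least $1/(K+1)$ apart, so $d(F,G)\ge1/(K+1)$. ∎

**Proof of Theorem 2.1.**

**Upper bound.** Fix $a\in\{1,2\}$ and $h\in(0,1]$ with $h\ge6\epsilon$. By Lemma A.2, there is $G^*\in\mathcal N_h$ with $\max_id(F_i,G_i^*)\le C_2h$. For $G\in\mathcal N_h$ and $i\in\mathcal I(G,G^*)$, put

$$
d_i=d(G_i,G_i^*)>C_3h,\qquad U_i=\chi_i\{S(G_i,Y_i)-S(G_i^*,Y_i)\}.
$$

The $U_i$ are independent and $|U_i|\le1+r$. Choose $C_3/C_2$ sufficiently large, depending only on $\tau$. Lemma A.1 and the triangle inequality then give

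$$
EU_i=\tfrac14\{B(F_i,G_i)-B(F_i,G_i^*)\}\ge c\,d_i^2,\qquad EU_i^2\le C\,d_i^2 .
$$

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, a small fixed $\nu>0$ satisfies $Ee^{-\nu U_i}\le e^{-ch^2}$. Hence $G$ beats $G^*$ with probability at most $\exp\{-ch^2|\mathcal I(G,G^*)|\}$. A union bound gives $P\{m_h(G^*)>x\}\le|\mathcal N_h|e^{-ch^2x}$. By Lemma A.3,

$$
E\,m_h(G^*)\le Cp\,h^{-3}\log(e/h).
$$

At least one of $\hat G^h$ and $G^*$ beats the other, so

$$
|\mathcal I(\hat G^h,G^*)|\le\max\{m_h(\hat G^h),m_h(G^*)\}=m_h(G^*).
$$

Call the scale $h$ *bad at $i$* if $d(\hat G_i^h,F_i)>2C_3h$. Every such $i$ belongs to $\mathcal I(\hat G^h,G^*)$. Therefore

$$
E\,\#\{i:h\text{ is bad at }i\}\le Cp\,h^{-3}\log(e/h).\tag{A.5}
$$

The scale $h_0=1$ is never bad, because $d\le1$. If none of $h_0,\dots,h_k$ is bad at $i$, then Step 3 selects an index of at least $k$, and

$$
d(\hat F_i^{(a)},F_i)\le2C_3h_k+6C_3\sum_{l>k}h_l=8C_3h_k .
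$$

Let $k^*$ be the largest $k\le k_n$ with $h_k\ge6\epsilon$, or 0 if there is none. Then $h_{k^*}\le\max(n^{-1/4},12\epsilon)$. Considering the first bad scale at $i$, we obtain

$$
d(\hat F_i^{(a)},F_i)^4\le Ch_{k^*}^4+C\sum_{k=1}^{k^*}h_k^4\,I(h_k\text{ is bad at }i).
$$

Sum over $i$ and apply (A.5). Since $\sum_kh_k\log(e/h_k)<\infty$,

$$
E\sum_{i=1}^nd(\hat F_i^{(a)},F_i)^4\le C(p+n\epsilon^4).\tag{A.6}
$$

Let $\Pi$ be the orthogonal projection onto $\mathbb L$. The vector of fitted errors is $\Pi e^{(1)}+\Pi e^{(2)}$, where $e_i^{(a)}=I(A_i=a)(Z_i-x_i^\top\beta_\tau)$. Condition on all the $A_i$ and on $(\eta_i,Y_i)$ for $A_i\ne a$. The coordinates of $e^{(a)}$ are then independent and bounded, with means $I(A_i=a)B(F_i,\hat F_i^{(a)})$. By Lemma A.1 and (A.6),

$$
E\|\Pi e^{(a)}\|_2^2\le C\operatorname{tr}\Pi+E\sum_iB(F_i,\hat F_i^{(a)})^2\le C(p+n\epsilon^4).
$$

**Lower bound.** We prove (2.7) for any $T\subset(0,1)$ containing $\tau$. The claim then follows from Proposition 2.1(i).

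Take $F,G$ with the same extremiles on $T$ and $d(F,G)\ge\delta(T)/2$. Put $\bar F=(F+G)/2$. By Lemma A.1 and its proof,

$$
\Delta:=\xi_\tau(\bar F)-\xi_\tau(F)=\tfrac12\{B(F,\bar F)+B(G,\bar F)\}\ge c\,\delta(T)^2.\tag{A.7}
$$

The tuple $(\bar F,\dots,\bar F)$ and every tuple in $\{F,G\}^n$ belong to $\mathcal M(T)$, with all slopes zero. Under the uniform prior on $\{F,G\}^n$, the data have exactly the law they have under $(\bar F,\dots,\bar F)$. The targets differ by $\Delta$ at every design point, so $R(T)\ge\Delta^2/4$.

It remains to prove $R(T)\ge cp/n$. Let $\Gamma$ be a standard Gaussian vector in $\mathbb L$. Its coordinates have variances $\Pi_{ii}\le1$, which sum to $p$. Šidák's (1967) inequality and Chebyshev's inequality give

$$
P(\|\Gamma\|_\infty\le2)\ge\prod_iP(|\Gamma_i|\le2)\ge\prod_i(1-\Pi_{ii}/4)\ge e^{-p}.
$$

Also $P(\|\Gamma\|_2>4\sqrt p)\le2^{p/2}e^{-4p}\le e^{-3p}$. Hence the set

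$$
\{\theta\in\mathbb L:\|\theta\|_\infty\le2,\ \|\theta\|_2\le4\sqrt p\}
$$

has Gaussian measure at least $e^{-2p}$. A ball of radius $\sqrt p/50$ has measure at most $(\sqrt e/50)^p$. The set therefore contains a $(\sqrt p/50)$-separated subset $\Theta$ with $|\Theta|\ge(50e^{-5/2})^p\ge4^p$.

For $|s|\le1/2$, let $F^{s}$ have quantile function $u+su(1-u)$. All its extremiles are affine in $s$, and the slope at level $\tau$ is $r/\{(r+1)(r+2)\}$. Its density $\{(1+s)^2-4sy\}^{-1/2}$ is bounded below and Lipschitz in $s$, uniformly in $y$. Thus $\mathrm{KL}(F^s,F^{s'})\le C(s-s')^2$.

For a small constant $\alpha\le1/4$, the tuples $(F^{\alpha\theta_i})_{i\le n}$, $\theta\in\Theta$, lie in $\mathcal M(T)$. Their pairwise divergences are at most $64C\alpha^2p\le\frac14\log|\Theta|$, and their target vectors are $c\sqrt p$-separated. Fano's inequality gives $R(T)\ge cp/n$. ∎

**Proof of Theorem 2.2.** Inequality (2.7) was just proved, and (ii) follows from it and Proposition 2.1(ii).

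In case (i), $\delta(T)=0$. No nonzero signed measure can then annihilate 1 and all $H_t$, $t\in T$, so these functions span a dense subspace of $C[0,1]$. As $\mathbb L$ is closed, $(\int g\{F_i(y)\}\,dy)_{i\le n}\in\mathbb L$ for every continuous $g$.

Taking $g=H_t$ shows that $\mathcal M(T)\subset\mathcal M([1/2,1))$. Since $\epsilon([1/2,1))=0$, Theorem 2.1 gives $R(T)\le Cp/n$. Letting $g$ increase to $I(\cdot<u)$ shows that $(F_i^{-1}(u))_{i\le n}\in\mathbb L$ for every $u$. ∎

**Proof of Theorem 3.1.**

**Upper bound.** Let $(X_0,Y_0)$ be a new observation. Apply Steps 1–4 to all $n+1$ observations in random order, and let $\ell_i$ be the squared error of the fitted value at $X_i$. Exchangeability and the upper bound of Theorem 2.1, applied conditionally on the design, give

$$
E\ell_0=\frac1{n+1}\sum_{i=0}^nE\ell_i\le C(p/n+\epsilon^4).
$$

The event $\eta_0=0$ has probability $1/2$ and is independent of the data. The risk of $\hat\xi$ is thus $E(\ell_0\mid\eta_0=0)\le2E\ell_0$.

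**Lower bound.** We may suppose that $P_X$ is known. First take any atomless $P_X$, and partition the covariate space into $M$ cells of equal probability. With $F,G$ as in (A.7), assign one of the two to each cell by independent fair coins.

With probability at least $1-n^2/M$, the labeled covariates fall in different cells. Given such covariates, the responses are independent with law $\bar F$. Comparison with the model $F(\cdot\mid x)\equiv\bar F$ gives risk at least $(1-n^2/M)\Delta^2/4$. Letting $M\to\infty$ gives the bound $c\,\delta(T)^4$, which is of order $\epsilon^4$.

Next let $P_X$ be uniform on $p$ linearly independent points with first coordinate 1. Take the set $\Theta$ constructed above for $\mathbb L=\mathbb R^p$. At the $j$th point use the law $F^s$ with $s=\alpha(p/n)^{1/2}\theta_j$. The divergences are again at most $64C\alpha^2p$, and the squared $L_2(P_X)$ distances between targets are at least $cp/n$. Fano's inequality gives the bound $cp/n$. ∎

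**Proof of Theorem 3.2.** The bound $c\,\delta(T)^4$ in the preceding proof holds for every atomless $P_X$ and every $T$. The bound $c/n$ follows from the two-point comparison of $F(\cdot\mid x)\equiv F^s$ at $s=0$ and $s=\alpha n^{-1/2}$.

For the upper bound, constants may depend on $\mathcal X$ and $P_X$. Let $\gamma_l^*$ be the quantile function of $F(\cdot\mid z_l)$, and let $G_x$ have quantile function $\pi(x)^\top\gamma^*$. Extremiles are linear in the quantile function, so for $t\in T$,

$$
\xi_t(G_x)=\sum_l\pi_l(x)z_l^\top\beta_t=x^\top\beta_t .
$$

Hence $B\{F(\cdot\mid x),G_x\}\le C\delta(T)^2$ by Lemma A.1.

Let $\Omega_u$ be the supremum, over $\gamma\in[0,1]^m$, of the absolute difference between the average loss in (3.2) and its expectation. The loss is bounded and 1-Lipschitz in $\pi(X)^\top\gamma$. Symmetrization and contraction therefore give $E\Omega_u^2\le Cm/n$, uniformly in $u$.

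Condition on the first $n_1$ observations and put

$$
\hat b(x)=E\{S(\pi(x)^\top\hat\gamma,Y)\mid X=x\}-x^\top\beta_\tau .
$$

By Lemma A.1, $\hat b\ge0$. Comparing $\hat\gamma(u)$ with $\gamma^*(u)$ in (3.2) gives

$$
\int\hat b\,dP_X\le C\delta(T)^2+2r(r-1)\int_0^1\Omega_u\,u^{r-2}du .
$$

Thus $E(\int|\hat b|\,dP_X)^2\le C\{n^{-1}+\delta(T)^4\}$. Since $X$ and $S$ are bounded, the same bound holds for $E\|\Psi\|_2^2$, where

$$
\Psi=\frac1{n-n_1}\sum_{i>n_1}X_i\{S(\pi(X_i)^\top\hat\gamma,Y_i)-X_i^\top\beta_\tau\}.
$$

Let $\hat\Sigma$ be the average of $X_iX_i^\top$ over $n_1<i\le n$. On the event $\hat\Sigma\succeq\Sigma/2$ we have $\check\beta_\tau-\beta_\tau=\hat\Sigma^{-1}\Psi$, so the loss is at most $C\|\Psi\|_2^2$. The complementary event has probability at most $C/n$ by Chebyshev's inequality, and on it the loss of $\check\xi$ is at most 1. ∎
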